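# Linear Convergence of Inexact Proximal Bundle Algorithms for Stochastic Quadratic Programming under Random Scenario Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dual-based and partition-based inexact proximal bundle algorithms of Fadavi and Gangammanavar for convex two-stage stochastic quadratic programs with finitely many scenarios and a strictly convex second stage. Their analysis asserts subsequential convergence and gives no rate. We assume that the subproblem solver returns basic dual solutions and that, in each iteration, every scenario is solved with conditional probability at least $p$. We prove that the entire sequence of iterates then converges almost surely to one optimal solution at a linear rate, null steps included. Neither a unique solution nor strict complementarity is required. On a fixed instance, the expected number of iterations needed to reach accuracy $\varepsilon$ is $O(p^{-1}\log(1/\varepsilon))$ for the dual-based algorithm and $O(p^{-1}+\log(1/\varepsilon))$ for the partition-based algorithm. Both orders are attained. For deterministic selection with bounded gaps, we prove convergence of the entire sequence, provided that the active-set subroutine does not fail. Finally, we show that solving every scenario infinitely often does not guarantee any optimal accumulation point for the dual-based algorithm.

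## 1 Introduction

We consider the two-stage stochastic quadratic programming (2-SQP) problem

$$
\min_{x\in\mathcal X}\ f(x):=\tfrac12x^\top Px+c^\top x+\sum_{\omega\in\Omega}q(\omega)h(x,\omega),\qquad \mathcal X=\{x:Ax=b,\ \underline x\le x\le\bar x\}. \tag{1a}
$$

Here $q(\omega)$ is the probability of scenario $\omega$, and the recourse function is the value of a quadratic program (QP):

$$
h(x,\omega):=\min\big\{\tfrac12y^\top Qy+d^\top y:\ Dy=\rho(x,\omega):=\xi(\omega)-C(\omega)x,\ \ \underline y(\omega)\le y\le\bar y(\omega)\big\}. \tag{1b}
$$

One evaluation of $f$ costs $N=|\Omega|$ subproblem solves. To reduce this cost, Fadavi and Gangammanavar [6] proposed two proximal bundle algorithms that solve only a subset of the subproblems in each iteration. For the other scenarios, the first algorithm reuses stored dual solutions and the second reuses stored active sets. The main theorem of [6], Theorem 3.3, asserts that the incumbent solutions have a subsequence whose accumulation points are optimal. Rates and stopping rules are left open there.

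Inexact bundle methods for two-stage linear programs are developed in [15], and incremental and asynchronous methods in [5, 7]. These works establish asymptotic convergence. In [2], complexity bounds are proved for an inexact regularized L-shaped method, down to an accuracy determined by the oracle error. Regularized stochastic decomposition [8] is shown in [13] to have a sublinear rate on 2-SQP. That method also handles continuous distributions, which we do not consider.

More is known for exact oracles [3, 4]. Zhang and Sra [16] proved linear convergence of a bundle-level method on piecewise smooth convex functions with quadratic growth, by pairing iterates that lie in the same piece. The result closest to ours is due to Lin and Zhang [12], who prove global linear convergence of the proximal bundle method on this class. Their analysis uses an exact value and subgradient at every candidate, so that serious steps decrease $f$. The algorithms of [6] provide no such guarantee. Their errors are not controlled, and their incumbent test involves only model values.

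### 1.1 Contributions

Throughout, we keep the standing assumptions and the full bundle of [6], and we require the subproblem solver to return basic dual solutions.

Our main result, Theorem 3.6, establishes global linear convergence of the entire sequence for both algorithms under random sampling. It also separates the two algorithms. The inverse sampling probability multiplies $\log(1/\varepsilon)$ when dual solutions are reused, whereas it is only added to $\log(1/\varepsilon)$ when active sets are reused. Proposition 4.1 shows that both orders are exact.

The constants in these two bounds can be exponential in the first-stage dimension. We therefore also prove bounds with no explicit dependence on that dimension. They are polynomial in $1/p$, a condition number and certain counts of active sets, although these counts can themselves be exponentially large. We do not improve the constants of [12] for exact oracles.

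Lastly, we treat deterministic selection. Theorem 3.7 gives convergence of the entire sequence, without a rate, when the gaps between solves are bounded and the active-set subroutine does not fail. Some restriction on the selection is necessary. Remark 3.1 of [6] asks only that every scenario be solved infinitely often, and Proposition 4.2 shows that the conclusion of [6, Theorem 3.3] can then fail for the dual-based algorithm.

### 1.2 Organization

Section 2 collects properties of the second-stage problems. Section 3 describes the algorithms and presents the convergence results. Section 4 contains the two examples, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Solution Properties of the Second Stage

We make the following assumptions, as in [6].

- **(A1)** The set $\mathcal X$ is nonempty and compact.
- **(A2)** $P$ is positive semidefinite, $Q$ is positive definite, $D$ has full row rank, and $\underline y(\omega)<\bar y(\omega)$.
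- **(A3)** Problem (1b) is feasible on $\mathcal X\times\Omega$, and a constant $\underline h\le h$ is known.
- **(A4)** The set $\Omega$ is finite, $q(\omega)>0$, and only $\xi$, $C$ and the bounds are random.

Let $y(x,\omega)$ be the unique solution of (1b). A vector $\pi=(y,\lambda,\nu,\mu)$ is *dual feasible* if $D^\top\lambda+\nu-\mu=Qy+d$ and $\nu,\mu\ge0$. Its dual objective

$$
g(\pi;x,\omega)=-\tfrac12y^\top Qy+\rho(x,\omega)^\top\lambda+\underline y(\omega)^\top\nu-\bar y(\omega)^\top\mu
$$

is an affine minorant of $h(\cdot,\omega)$ for every $\omega$.

A partition $\mathsf P=(\mathsf L,\mathsf U,\mathsf I)$ of the second-stage indices is *basic* if the column submatrix $D_{\mathsf I}$ has full row rank. In this case the reduced KKT system

$$
Dy=\rho(x,\omega),\quad D^\top\lambda+\nu-\mu=Qy+d,\quad y_{\mathsf L}=\underline y_{\mathsf L}(\omega),\quad y_{\mathsf U}=\bar y_{\mathsf U}(\omega),\quad \nu_{\mathsf U\cup\mathsf I}=0,\quad\mu_{\mathsf L\cup\mathsf I}=0
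$$

has a unique solution $\pi_{\mathsf P}(x,\omega)$, which is affine in $x$. We call $\mathsf P$ *optimal at* $(x,\omega)$ if this solution satisfies the bounds on $y$ and $\nu,\mu\ge0$. Variables in $\mathsf I$ may lie at a bound.

An optimal basic partition always exists. Indeed, the polyhedron of optimal $\lambda$ has a vertex because $D$ has full row rank. At that vertex one takes $\mathsf I=\{i:(Qy+d-D^\top\lambda)_i=0\}$.

Let $\mathcal P$ be the set of basic partitions that are optimal somewhere on $\mathcal X\times\Omega$. Define

$$
K=|\mathcal P|,\qquad S_{\mathsf I}=D_{\mathsf I}Q_{\mathsf{II}}^{-1}D_{\mathsf I}^\top,\qquad L=\max_{\omega\in\Omega,\ \mathsf P\in\mathcal P}\|C(\omega)^\top S_{\mathsf I}^{-1}C(\omega)\|.
$$

Let the rows of $E$ be an orthonormal basis of the space spanned by $c^\top$ and the rows of $P$ and of all $C(\omega)$. Then $f$ and all the minorants $g$ depend on $x$ only through $Ex$. We write $\|y\|_Q^2=y^\top Qy$.

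**Proposition 2.1.** *Let $x,x'\in\mathcal X$ and $\omega\in\Omega$.*

*(a) Every dual feasible $\pi$ satisfies $h(x,\omega)-g(\pi;x,\omega)\ge\frac12\|y-y(x,\omega)\|_Q^2$.*

*(b) We have $\|y(x,\omega)-y(x',\omega)\|_Q\le\sqrt L\,\|E(x-x')\|$. If $\mathsf P$ is optimal at both $(x,\omega)$ and $(x',\omega)$, then*
$$h(x',\omega)-g(\pi_{\mathsf P}(x,\omega);x',\omega)\le\tfrac L2\|E(x-x')\|^2.$$

*(c) If $\pi$ and $\pi'$ are computed from the same $\mathsf P\in\mathcal P$, possibly at different points and scenarios, then $\|C(\omega)^\top(\lambda-\lambda')\|\le\sqrt L\,\|y-y'\|_Q$.*

Let $f^*$ and $\mathcal X^*$ be the optimal value and the solution set of (1). Fix $x^*\in\mathcal X^*$ and put $r(x)=\operatorname{dist}(x,\mathcal X^*)$. Hoffman's bound [9] gives a constant $H$ such that

$$
\operatorname{dist}\big(x,\{z\in\mathcal X:Ez=Ex'\}\big)\le H\|E(x-x')\|\qquad\text{for all }x,x'\in\mathcal X. \tag{2}
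$$

Growth bounds for piecewise quadratic programs are classical [11]. The version we need has a short direct proof.

**Proposition 2.2.** *We have $\mathcal X^*=\{x\in\mathcal X:Ex=Ex^*\}$, and there is $\mu_f>0$ such that $f(x)-f^*\ge\frac{\mu_f}2r(x)^2$ on $\mathcal X$.*

## 3 Convergence of the Inexact Proximal Bundle Algorithms

We recall the algorithms of [6], run without a stopping rule. Fix $\sigma>0$, $\gamma\in(0,1)$ and $w^0\in\mathcal X$, and let $f^0(x)=\frac12x^\top Px+c^\top x+\underline h$. Iteration $k\ge1$ consists of the following steps.

1. Compute the candidate $x^k=\arg\min_{x\in\mathcal X}\{f^{k-1}(x)+\frac\sigma2\|x-w^{k-1}\|^2\}$.
2. Select a possibly empty set $\Omega^k\subseteq\Omega$. For $\omega\in\Omega^k$, solve (1b) at $x^k$, and store the optimal dual solution $\pi^k(\omega)$ or its partition.
3. For $\omega\notin\Omega^k$, choose $\pi^k(\omega)$ to maximize $g(\cdot\,;x^k,\omega)$ over the available dual solutions.
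4. With $\ell^k(x,\omega)=g(\pi^k(\omega);x,\omega)$, set
$$f^k(x)=\max\Big\{f^{k-1}(x),\ \tfrac12x^\top Px+c^\top x+\sum_\omega q(\omega)\ell^k(x,\omega)\Big\}.$$
5. Let $\delta^k=f^{k-1}(w^{k-1})-f^{k-1}(x^k)$. If $f^k(x^k)-f^k(w^{k-1})\le-\gamma\delta^k$, set $w^k=x^k$ (a *serious step*). Otherwise set $w^k=w^{k-1}$ (a *null step*).

In the *dual-based* algorithm, the available solutions in Step 3 are all the stored ones. In the *partition-based* algorithm, they are the outputs of the primal-dual active-set (PDAS) method at $(x^k,\omega)$, started from each stored partition. PDAS stops as soon as $\pi_{\mathsf P}(x^k,\omega)$ is dual feasible. Until then, it moves some indices with negative multipliers into $\mathsf I$ and fixes some variables at bounds that they violate.

A PDAS run *fails* if it cycles or reaches a nonbasic partition, and such a run is discarded. If some scenario is left without a dual solution, we set $f^k=f^{k-1}$. In all cases the models are convex, depend only on $Ex$, and satisfy $f^{k-1}\le f^k\le f$ on $\mathcal X$.

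We use one assumption on the solver and one on the sampling.

- **(A5)** Step 2 returns an optimal basic partition $\mathsf P$ and the solution $\pi_{\mathsf P}(x^k,\omega)$.
- **(S)** There is $p\in(0,1]$ such that, for all $k$ and $\omega$, the probability that $\omega\in\Omega^k$, given the history of iterations $1,\dots,k-1$, is at least $p$.

Assumption (A5) places no restriction on the instance. It is implicit in the partition-based algorithm of [6], which inverts the reduced KKT matrix. For the dual-based algorithm it is an added requirement. Condition (S) covers independent sampling and uniformly drawn batches. We assume (A1)–(A5) from now on.

### 3.1 Accuracy of the Reused Minorants

We adapt the pairing idea of [16]. Two iterates in the same piece of $f$ need not form a useful pair here, because an inexact minorant can have the slope of a different piece. We therefore pair iterations according to the partitions behind their dual solutions.

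A *group* is a set $\mathcal G$ of iterations such that membership of $k$ is determined before $\Omega^k$ is drawn. Put $\operatorname{diam}\mathcal G=\sup_{i,k\in\mathcal G}\|E(x^i-x^k)\|$. An iteration $k\in\mathcal G$ is *covered* if, for every $\omega$, some partition optimal at $(x^k,\omega)$ has already been returned

- for the same $\omega$ in an earlier iteration of $\mathcal G$, in the dual-based algorithm;
- for any scenario in any earlier iteration, in the partition-based algorithm.

In the partition-based algorithm, this notion does not depend on the group, and a covered iteration is exact. Indeed, PDAS stops immediately at the optimal partition, so every selected $\pi^k(\omega)$ is dual optimal. By Proposition 2.1(a), its partition is optimal as well.

The *signature* of a covered iteration is the tuple of partitions from which the $\pi^k(\omega)$, $\omega\in\Omega$, were computed. There are at most $T$ signatures, where $T=K^N$ for the dual-based algorithm. For the partition-based algorithm, $T$ is the number of tuples that are simultaneously optimal at some point of $\mathcal X$. These tuples index quadratic pieces of $f$.

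A covered iteration is *matched* if an earlier covered iteration of its group has the same signature. Thus at most $T$ covered iterations in a group are unmatched. We denote the model error at the candidate by

$$e_k=f(x^k)-f^{k-1}(x^k).$$

**Lemma 3.1.** *If $k\in\mathcal G$ is matched, then $e_k\le4L(\operatorname{diam}\mathcal G)^2$.*

*Proof.* Put $\eta=\operatorname{diam}\mathcal G$ and fix $\omega$, which we suppress. Every covered $j\in\mathcal G$ satisfies $h(x^j)-\ell^j(x^j)\le L\eta^2/2$. This follows from Proposition 2.1(b) and Step 3 for the dual-based algorithm, and from exactness for the other.

Let $i<k$ be covered with the same signature as $k$. By Proposition 2.1(a) and (b), the $y$-components of $\pi^i$ and $\pi^k$ satisfy $\|y^k-y^i\|_Q\le3\sqrt L\,\eta$. By part (c), the slopes of $\ell^k$ and $\ell^i$ differ by at most $3L\eta$. These slopes lie in the row space of $E$, and $\ell^k(x^i)\le h(x^i)$. Hence

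$$
h(x^k)-\ell^i(x^k)\le[h(x^k)-\ell^k(x^k)]+[h(x^i)-\ell^i(x^i)]+3L\eta^2\le4L\eta^2.
$$

Averaging over $\omega$ proves the claim, because the minorant of iteration $i$ is part of $f^{k-1}$. ∎

**Lemma 3.2.** *Assume (S), and let $\zeta\in(0,1)$. For the dual-based algorithm, let $U$ be the number of uncovered iterations in $G$ disjoint groups, and put $B=GNK$. For the partition-based algorithm, let $U$ be the number of uncovered iterations in the whole run, and put $B=K$. Then, with probability at least $1-\zeta$,*
$$U\le\frac2p\Big(B+\ln\frac1\zeta\Big).$$

*Proof.* In each uncovered iteration, pick the first scenario that violates the definition. This scenario is known before sampling. Call the iteration a discovery if it is solved.

A discovery produces a new triple of group, scenario and partition in the dual-based case, and a new partition in the other case. So there are at most $B$ discoveries. If $B_k$ and $U_k$ count discoveries and uncovered iterations up to time $k$, then $2^{-B_k}(1-p/2)^{-U_k}$ is a supermartingale by (S). Therefore $\mathbb E\,e^{pU/2}\le2^B$, and Markov's inequality gives the claim. ∎

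The same proof applies conditionally on the history at a stopping time that precedes the groups.

### 3.2 Progress without Descent

Define the condition number and the initial radius by

$$
\kappa=\max\Big\{2,\ \frac L\sigma,\ \frac\sigma{\mu_f},\ H^2,\ \frac1{1-\gamma}\Big\},\qquad R_0=r(w^0)+\Big(\frac2\sigma\big(f^*-\min_{\mathcal X}f^0\big)\Big)^{1/2}.
$$

Multiplying all costs, $\underline h$ and $\sigma$ by one positive number changes neither the iterates nor $\kappa$ and $R_0$. In the analysis we therefore take $\sigma=2$. We also subtract $f^*$ from $f$ and the models, so that $f^*=0$. With $\psi(x)=\|E(x-x^*)\|^2$, we then have

$$
\psi(x)\le r(x)^2\le\kappa f(x)\quad\text{on }\mathcal X,\qquad L\le2\kappa. \tag{3}
$$

Since the incumbent test does not enforce a decrease of $f$, we measure progress by

$$
V_k=\max\Big\{r(w^k),\ \frac{\sqrt{\Delta_k}}{4\kappa}\Big\},\qquad\text{where}\quad\Delta_k=-\min_{\mathcal X}(f^k+\psi)\ge0.
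$$

The quantity $\Delta_k$ resembles the regularized gaps in [3, 12]. Its quadratic term is centered on the solution set, so $\Delta_k$ is nonincreasing even across serious steps. Note that $V_0\le R_0$. Put $s_k=\|x^k-w^{k-1}\|$.

**Lemma 3.3.** *The following statements hold for every selection rule.*

*(a) $f^k(x)+t\psi(x)\ge-\Delta_k/t$ for $x\in\mathcal X$ and $t\in(0,1]$.*

*(b) At a null step, $2s_k^2/\kappa<f^k(x^k)-f^{k-1}(x^k)\le e_k$.*

*(c) $r(x^k)^2+s_k^2\le r(w^{k-1})^2-f^{k-1}(x^k)$.*

*(d) $r(x^k)^2\le2\kappa e_k+4\kappa^2s_k^2$ and $\Delta_k\le e_k+2\kappa^2s_k^2$.*

*(e) $s_{k+1}\le9\kappa V_k$, and $V_k\le(1+12\kappa(k-j))V_j$ for $k\ge j$.*

By part (e), even arbitrarily poor minorants let $V_k$ grow at most linearly in the number of iterations. The next two lemmas give two ways in which it decreases. From here on, $c_0$ denotes an absolute constant whose value may change between occurrences.

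**Lemma 3.4.** *Let $\eta>0$ and $\beta=(1+\frac1{2\kappa})^{-1/2}$. If $e_k\le\max\{f(x^k),\eta^2\}/(8\kappa^2)$, then $V_k\le\max\{\beta V_{k-1},\,2\kappa\eta\}$.*

**Lemma 3.5.** *For each integer $M\ge1$ there is a multiple $n\le c_0\kappa^{25}M^{10}$ of $M$ with the following property. Split the iterations $a+1,\dots,a+n$ into blocks of $M$ consecutive iterations, and treat each block as a group. If every block contains a matched iteration, then $V_k\le V_a/2$ for some $k\in(a,a+n]$.*

### 3.3 Linear Convergence

In the main theorem, $c_1$ denotes a constant that depends only on the instance, $\sigma$, $\gamma$ and the initialization. In particular, it does not depend on $p$.

**Theorem 3.6.** *Assume (A1)–(A5) and (S). For either algorithm, $\{x^k\}$ and $\{w^k\}$ converge almost surely to a common point $x^\infty\in\mathcal X^*$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

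$$
\|w^k-x^\infty\|+\|x^{k+1}-x^\infty\|\le c_0\kappa^2(\tau+\tau_0)^2R_0\;2^{-(k-\tau_0)/(2\tau)}\qquad\text{for all }k\ge\tau_0. \tag{4}
$$

*Here $(\tau,\tau_0)$ may be taken from any applicable row of the following table, in which $M_0=T+p^{-1}(NK+\ln(\kappa T/p))$.*

| | Algorithm | $\tau$ | $\tau_0$ |
|---|---|---|---|
| (a) | dual-based | $c_1/p$ | $c_1p^{-1}\ln(2/\zeta)$ |
| (b) | partition-based | $c_1$ | $c_1p^{-1}\ln(2/\zeta)$ |
| (c) | dual-based | $c_0\kappa^{25}M_0^{10}$ | $\tau\ln(2/\zeta)$ |
| (d) | partition-based | $c_0\kappa^{25}T^{10}$ | $c_0\,\tau\ln\tau\cdot p^{-1}(K+\ln(1/\zeta))$ |

*Moreover, for $0<\varepsilon\le1/2$, the first $k$ with $r(w^k)\le\varepsilon$ has expectation at most $c_1p^{-1}\ln(1/\varepsilon)$ for the dual-based algorithm, and at most $c_1(p^{-1}+\ln(1/\varepsilon))$ for the partition-based algorithm.*

*Proof.* If $R_0=0$, Lemma 3.3(e) shows that all iterates equal $w^0\in\mathcal X^*$. Otherwise, let $k_j$ be the first $k$ with $V_k\le2^{-j}R_0$, so that $k_0=0$. For each row we show that, with probability at least $1-\zeta$,

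$$
k_j\le\tau j+\tau_0\qquad\text{for all }j\ge1. \tag{5}
$$

*Rows (a) and (b).* We count visits to small cells, a device also used for dual dynamic programming [10]. Our cells shrink as they approach the solution set.

Fix $j$ and put $\eta=2^{-j}R_0/(2\kappa)$. The set $\{E(x-x^*):x\in\mathcal X\}$ is covered by the ball of radius $\eta$ and at most $c_1j$ dyadic shells around it. By the volume bound for covering numbers, each of these can be split into at most $(1+64\kappa^2)^{\operatorname{rank}E}$ cells, so that the cell of a point $v$ has diameter at most $\max\{\|v\|,\eta\}/(8\kappa^2)$.

Group the iterations by the cell that contains $E(x^k-x^*)$. There are $G\le c_1j$ groups. By Lemma 3.1 and (3), a matched iteration satisfies

$$
e_k\le8\kappa\,\frac{\max\{\psi(x^k),\eta^2\}}{64\kappa^4}\le\frac{\max\{f(x^k),\eta^2\}}{8\kappa^2}.
$$

By Lemma 3.4, each matched iteration before $k_j$ multiplies $V$ by at most $\beta$. By Lemma 3.3(e), any other iteration multiplies it by at most $13\kappa$. The number of unmatched iterations is at most $F=GT+U$. Hence every $k<k_j$ satisfies $2^{-j}<\beta^{k-F}(13\kappa)^F$, which gives

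$$k_j\le c_1(j+U).$$

For the dual-based algorithm, apply Lemma 3.2 with failure probability $2^{-j}\zeta$ and take a union bound over $j$. For the partition-based algorithm, $U$ does not depend on $j$, and one application suffices. This proves (5) for both rows. Integrating these tail bounds over $\zeta$, with $j=\max\{1,\lceil\log_2(R_0/\varepsilon)\rceil\}$, gives the two expectations.

*Rows (c) and (d).* Given $M$, take $n$ from Lemma 3.5 and divide the run into stages. A stage that starts at time $a$ ends at the first $k\in(a,a+n]$ with $V_k\le V_a/2$. If there is no such $k$, it ends at $a+n$ and is called unsuccessful. An unsuccessful stage multiplies $V$ by at most $13\kappa n$.

For row (c), take $M=\lceil c_0M_0\rceil$. Since $\ln M_0\le2(NK+\ln(\kappa T/p))$, a sufficiently large absolute $c_0$ ensures

$$M-T>\frac2p\big(NK+\ln(52\kappa n^2)\big).$$

A block without a matched iteration has at least $M-T$ uncovered iterations. By Lemmas 3.2 and 3.5 and a union bound over blocks, a stage is therefore unsuccessful with conditional probability at most $1/(52\kappa n)$.

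Let $V_{(i)}$ be the value of $V$ after $i$ stages. It follows that $(4/3)^iV_{(i)}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\zeta$ we have $V_{(i)}\le(3/4)^iR_0/\zeta$ for all $i$. On this event, $k_j\le4n(j+\ln(1/\zeta))$ for all $j\ge1$.

For row (d), take $M=T+1$. Every unsuccessful stage then contains an uncovered iteration, so there are at most $U$ such stages. Thus $k_j\le n\big(j+\lceil U\log_2(26\kappa n)\rceil\big)$, and Lemma 3.2 gives (5).

*From (5) to (4).* For $k\ge\tau_0$, take $j=\lfloor(k-\tau_0)/\tau\rfloor$. Then $k_j\le k$, and Lemma 3.3(e) gives

$$V_k\le24\kappa(k+1)\,2^{-(k-\tau_0)/\tau}R_0.$$

Consequently $\sum_ks_k<\infty$ and $r(w^k)\to0$. Both sequences therefore converge to one point $x^\infty\in\mathcal X^*$. The left side of (4) is at most $3\sum_{i\ge k}s_{i+1}\le27\kappa\sum_{i\ge k}V_i$. Using $i+1\le c_0(\tau+\tau_0)2^{(i-\tau_0)/(2\tau)}$ and summing the geometric series proves (4). Since $\zeta$ is arbitrary, convergence is almost sure. ∎

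**Remark 3.1.** If each scenario is sampled with probability exactly $p$, an iteration costs $pN$ solves on average. Choosing $p=1/\ln(1/\varepsilon)$ for small $\varepsilon$, the partition-based algorithm reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ expected iterations, and its expected number of solves is bounded independently of $\varepsilon$. On the instance of Proposition 4.1, the dual-based algorithm needs at least $\log_2(2/\varepsilon)$ solves under every selection rule.

**Remark 3.2.** The gap $f(w^k)-\min_{\mathcal X}f^k$ bounds $f(w^k)-f^*$ from above. It can be computed with one exact evaluation and one QP. By Proposition 2.1(b), $f$ is Lipschitz on $\mathcal X$, so inequality (9) below shows that the gap is at most $c_1V_k$. It is thus a valid stopping criterion that decays linearly.

**Remark 3.3.** Suppose that the dual-based algorithm uses the disaggregated model, whose recourse term is $\sum_\omega q(\omega)\max\{\underline h,\max_{i\le k}\ell^i(x,\omega)\}$. By Proposition 2.1(b), every covered iteration then satisfies the bound of Lemma 3.1 and may be declared matched. Row (c) holds with $T=1$, so its bound is polynomial in $N$, $K$, $\kappa$ and $1/p$.

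### 3.4 Deterministic Selection

The next result includes cyclic selection.

**Theorem 3.7.** *Assume (A1)–(A5). Suppose that, for some $m$, every scenario is solved at least once in every $m$ consecutive iterations. For the partition-based algorithm, suppose also that no PDAS run fails. Then $\{x^k\}$ and $\{w^k\}$ converge to a common point of $\mathcal X^*$.*

## 4 Sharpness of the Results

### 4.1 Effect of the Sampling Probability

**Proposition 4.1.** *There are an instance and parameters satisfying (A1)–(A5) with the following property. Sample independently with probability $p$, let $0<\varepsilon\le1/2$, and put $n_\varepsilon=\lceil\log_2(2/\varepsilon)\rceil$. The first $k$ with $r(w^k)\le\varepsilon$ has expectation $1+n_\varepsilon/p$ for the dual-based algorithm and $1/p+n_\varepsilon$ for the partition-based algorithm.*

*Proof.* Take $\mathcal X=[-1,2]$, no first-stage cost, and one scenario with $h(x)=\min\{y^2/2:y=x,\ |y|\le10\}$. Let $w^0=2$, $\underline h=-10$, $\sigma=1/2$ and $\gamma=1/4$. Put $\chi_n=2(-1/2)^n$. The iterates remain at $\chi_0$ until the first solve.

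Suppose that the bundle contains the tangents at $\chi_0,\dots,\chi_{n-1}$, with $n\ge1$, and that the incumbent is $\chi_{n-1}$ or $\chi_n$. The model is minimized at $\chi_n$. This point is the left endpoint if $n=1$, and the kink $(\chi_{n-2}+\chi_{n-1})/2$ otherwise. The subdifferential of the constrained model at $\chi_n$ contains $0$ and $\chi_{n-1}$, hence also $\sigma(\chi_{n-1}-\chi_n)=\frac34\chi_{n-1}$. So the candidate is $\chi_n$.

If no new tangent is added, the step is serious. If the tangent at $\chi_n$ is added and the incumbent is $\chi_{n-1}$, the decrease in Step 5 is $\frac38\chi_{n-1}^2$, while $\delta^k=\frac32\chi_{n-1}^2$. The step is again serious.

By induction, $w^k=\chi_n$, where $n$ is the number of tangents added before iteration $k$. The dual-based algorithm adds a new tangent exactly when it solves the subproblem. The partition-based algorithm adds one in every iteration from the first solve on. Since $|\chi_n|\le\varepsilon$ exactly when $n\ge n_\varepsilon$, the claim follows. ∎

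### 4.2 Effect of Unbounded Gaps between Solves

**Proposition 4.2.** *There are an instance satisfying (A1)–(A5), with $f$ strongly convex, and a deterministic sequence $\{\Omega^k\}$ containing every scenario infinitely often, such that the dual-based algorithm with $\sigma=1/2$ and a suitable initialization has $r(w^k)\ge1$ for all $k$.*

In the construction, the iterates travel back and forth between two points, and each scenario is solved near only one of them. This also locates the difficulty in the proof of [6, Lemma 3.1]. That proof uses exact solves of every scenario along a given convergent subsequence, and such solves need not exist.

## 5 Conclusions

Under random sampling and with basic dual solutions, both algorithms of [6] converge linearly to a single optimal solution. In the worst case, rare solves slow the rate of the dual-based algorithm, while they only delay the partition-based algorithm. We have not proved a rate for cyclic selection, and we have not tried to optimize the exponents in rows (c) and (d) of Theorem 3.6. These questions remain open, as does the extension to bundles of limited size.

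## A Omitted Proofs

**Proof of Proposition 2.1.** Write $\hat y=y(x,\omega)$. Substituting $\rho=D\hat y$ and the dual equation into $g$ gives

$$
h(x,\omega)-g(\pi;x,\omega)=\tfrac12\|\hat y-y\|_Q^2+\nu^\top(\hat y-\underline y(\omega))+\mu^\top(\bar y(\omega)-\hat y). \tag{6}
$$

This proves (a).

For (b), first let $\mathsf P$ be optimal at both points. The difference $\Delta y$ of the primal solutions is supported on $\mathsf I$. It satisfies $Q_{\mathsf{II}}\Delta y_{\mathsf I}=D_{\mathsf I}^\top\Delta\lambda$ and $D_{\mathsf I}\Delta y_{\mathsf I}=-C(\omega)\Delta x$. Since $C(\omega)=C(\omega)E^\top E$,

$$\|\Delta y\|_Q^2=\Delta x^\top C(\omega)^\top S_{\mathsf I}^{-1}C(\omega)\Delta x\le L\|E\Delta x\|^2.$$

The last two terms of (6) vanish for $\pi_{\mathsf P}(x,\omega)$ at $x'$, which proves the second claim. An arbitrary segment in $\mathcal X$ splits into finitely many closed segments, each with one optimal partition. Adding the bounds on $\|\Delta y\|_Q$ proves the first claim.

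For (c), we have $D_{\mathsf I}^\top\Delta\lambda=(Q\Delta y)_{\mathsf I}$. Let $v$ be supported on $\mathsf I$, with $v_{\mathsf I}=Q_{\mathsf{II}}^{-1}D_{\mathsf I}^\top\Delta\lambda$. Then $\|v\|_Q^2=\Delta\lambda^\top S_{\mathsf I}\Delta\lambda=v^\top Q\Delta y$, so $\|v\|_Q\le\|\Delta y\|_Q$. Finally, $\|C(\omega)^\top\Delta\lambda\|^2\le L\,\Delta\lambda^\top S_{\mathsf I}\Delta\lambda$. ∎

**Proof of Proposition 2.2.** The midpoint of $y(x,\omega)$ and $y(x^*,\omega)$ is feasible at $(x+x^*)/2$. Comparing the resulting total cost with $f^*$ gives

$$
(x-x^*)^\top P(x-x^*)+\sum_\omega q(\omega)\|y(x,\omega)-y(x^*,\omega)\|_Q^2\le4(f(x)-f^*).
$$

Hence $P(x-x^*)$, $y(x,\omega)-y(x^*,\omega)$ and $C(\omega)(x-x^*)$ are $O(\sqrt{f(x)-f^*})$, uniformly on $\mathcal X$. The quantities $x$, $y(x,\omega)$ and $f(x)$ are bounded on $\mathcal X$. So the changes in $f$, in $x^\top Px$ and in each $h(\cdot,\omega)$ are of that order too, and therefore so is $c^\top(x-x^*)$.

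It follows that $\|E(x-x^*)\|^2=O(f(x)-f^*)$. Since $f$ depends only on $Ex$, this identifies $\mathcal X^*$, and (2) gives the growth bound. ∎

**Proof of Lemma 3.3.** Put $\theta^k=f^{k-1}(x^k)+s_k^2$. Optimality in Step 1 gives, for $z\in\mathcal X$, the equivalent inequalities

$$f^{k-1}(z)\ge f^{k-1}(x^k)+2\langle w^{k-1}-x^k,z-x^k\rangle, \tag{7}$$

$$f^{k-1}(z)+\|z-w^{k-1}\|^2\ge\theta^k+\|z-x^k\|^2. \tag{8}$$

(a) Evaluate $f^k+\psi$ at $x^*+t(x-x^*)$. Convexity and $f^k(x^*)\le0$ give $-\Delta_k\le tf^k(x)+t^2\psi(x)$. Taking $t=\sqrt{\Delta_k}/(\sqrt{\Delta_k}+r(x))$, or letting $t\downarrow0$ if $\Delta_k=0$, also yields

$$f^k(x)\ge-\Delta_k-2\sqrt{\Delta_k}\,r(x). \tag{9}$$

(b) By (7), $\delta^k\ge2s_k^2$. At a null step, $f^k(x^k)>f^{k-1}(w^{k-1})-\gamma\delta^k=f^{k-1}(x^k)+(1-\gamma)\delta^k$.

(c) Apply (8) to the projection of $w^{k-1}$ onto $\mathcal X^*$.

(d) Applying (7) to the projection of $x^k$ onto $\mathcal X^*$ gives

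$$f(x^k)-e_k\le2s_kr(x^k)\le2s_k\sqrt{\kappa f(x^k)}. \tag{10}$$

Thus $f(x^k)\le2e_k+4\kappa s_k^2$, and (3) gives the first bound. Given $x\in\mathcal X$, (2) and (3) provide $z\in\mathcal X$ with $Ez=Ex$ and $\|z-x^k\|\le\sqrt{\kappa\psi(x)}+\kappa\sqrt{f(x^k)}$. Since $f^{k-1}(x)=f^{k-1}(z)$, (7) implies

$$
f^{k-1}(x)+\psi(x)\ge-e_k+\big[\psi(x)-2s_k\sqrt{\kappa\psi(x)}\big]+\big[f(x^k)-2\kappa s_k\sqrt{f(x^k)}\big]\ge-e_k-(\kappa+\kappa^2)s_k^2.
$$

This bounds $\Delta_{k-1}$, and hence $\Delta_k$.

(e) Part (c) and (9) give $(r(x^k)-\sqrt{\Delta_{k-1}})^2+s_k^2\le r(w^{k-1})^2+2\Delta_{k-1}$. Therefore

$$s_k\le r(w^{k-1})+2\sqrt{\Delta_{k-1}},\qquad r(w^k)\le r(w^{k-1})+3\sqrt{\Delta_{k-1}}.$$

Both claims follow because $\Delta_k$ is nonincreasing and $\sqrt{\Delta_j}\le4\kappa V_j$. ∎

**Proof of Lemma 3.4.** Put $r=r(w^{k-1})$, and note that $\beta>1/2$.

First suppose that $f(x^k)\ge\eta^2$. Then $e_k\le f(x^k)/2$, and (10) gives $f(x^k)\le16\kappa s_k^2$. Hence $e_k\le2s_k^2/\kappa$, so the step is serious by Lemma 3.3(b). Lemma 3.3(c) and (3) give

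$$\Big(1+\frac1{2\kappa}\Big)r(w^k)^2+s_k^2\le r^2.$$

By Lemma 3.3(d), $\Delta_k\le3\kappa^2r^2$. Thus $V_k\le\beta r$.

Now suppose that $f(x^k)<\eta^2$. Then $e_k\le\eta^2/(8\kappa^2)$ and $r(x^k)\le\sqrt\kappa\,\eta$.

- At a null step, $s_k\le\eta$. So $r(w^k)\le(1+\sqrt\kappa)\eta$ and $\Delta_k\le3\kappa^2\eta^2$, which gives $V_k\le2\kappa\eta$.
- At a serious step, Lemma 3.3(c) gives $s_k^2\le r^2+e_k$. So $\Delta_k\le2\kappa^2r^2+\eta^2$, which gives $V_k\le\max\{r/2,\sqrt\kappa\,\eta\}$. ∎

**Proof of Lemma 3.5.** The idea is that the iterates cannot keep moving unless the minimum of a regularized model rises, and this minimum has little room to rise. Set

$$
\Gamma=36\kappa^4M,\quad t=\frac1{4M\Gamma},\quad W=\Big\lceil\frac{2^{11}\kappa^3\Gamma}{t^2}\Big\rceil,\quad J=\Big\lceil\frac{2^{10}\kappa^2}{t^2}\Big\rceil,\quad n'=2WM,\quad n=Jn'.
$$

Then $n\le c_0\kappa^{25}M^{10}$. Define the motion in a block $\mathcal G$ by

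$$
u(\mathcal G)=\sum_{k:\ k-1,k\in\mathcal G}\|x^k-x^{k-1}\|^2+\sum_{k\in\mathcal G}\|w^k-w^{k-1}\|^2.
$$

*Step 1: small motion implies accuracy.* Let $k\in\mathcal G$ be matched, and write $u=u(\mathcal G)$. By the Cauchy–Schwarz inequality and Lemma 3.1, $e_k\le8\kappa Mu$. We have $s_k^2\le u$ at a serious step and $s_k^2\le\kappa e_k/2$ at a null step. In both cases $s_k^2\le4\kappa^2Mu$. Lemma 3.3(d) now gives $r(x^k)^2\le20\kappa^4Mu$ and $\Delta_k\le9\kappa^4Mu$.

All $x^i$ and $w^i$ with $i\in\mathcal G$ lie within $(2\kappa+1)\sqrt{Mu}$ of $x^k$. Therefore

$$
\psi(x^i)\le\Gamma u(\mathcal G)\quad(i\in\mathcal G),\qquad V_{\max\mathcal G}^2\le\Gamma u(\mathcal G). \tag{11}
$$

*Step 2: the motion in a window.* Let $m_k=\min_{\mathcal X}(f^k+t\psi)$. This sequence is nondecreasing. By Lemma 3.3(a), it lies in $[-\Delta_a/t,0]$ for $k\ge a$.

Consider a window $(j,j+n']$ made of $2W$ blocks, and put $\Lambda_j=m_{j+n'}-m_j$. Let $z$ minimize $f^{j+n'}+t\psi$ on $\mathcal X$. First-order optimality of $z$ gives $0\ge f^{j+n'}(x^*)\ge m_{j+n'}+t\psi(z)$, so $\psi(z)\le\Delta_a/t^2$. Every point of $\mathcal X$ with the same value of $Ez$ is also a minimizer. Applying (2) to the projection of $w^j$ onto $\mathcal X^*$, we may thus choose $z$ so that

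$$\|z-w^j\|^2\le2V_j^2+2\kappa\Delta_a/t^2.$$

Cut the window after each serious step. Let $i,\dots,l$ be one of the resulting runs, with common center $w=w^{i-1}$. By (8), $\theta^k\ge\theta^{k-1}+\|x^k-x^{k-1}\|^2$ for $i<k\le l$. Hence

$$
s_i^2+\sum_{k=i+1}^l\|x^k-x^{k-1}\|^2+s_l^2\le2\theta^l-f^{i-1}(x^i)-f^{l-1}(x^l).
$$

The left side bounds the contribution of this run to the motion. Indeed, the center moves only at iteration $l$, and $x^{i-1}=w$ unless $i=j+1$, in which case $\|x^i-x^{i-1}\|^2$ is not counted.

On the right side, we use (8) and the definition of $m_k$:

$$\theta^l\le m_{j+n'}+\|z-w\|^2-\|z-x^l\|^2,\qquad f^{k-1}(x^k)\ge m_j-t\psi(x^k).$$

The distances telescope, since $x^l$ is the center of the next run. Summing over the at most $n'$ runs gives

$$
\sum_{\mathcal G}u(\mathcal G)\le2\|z-w^j\|^2+2n'\Lambda_j+2t\sum_{k=j+1}^{j+n'}\psi(x^k).
$$

By (11) and the choice of $t$, the last term is at most half of the left side. Using $\Delta_a\le16\kappa^2V_a^2$, we obtain

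$$\sum_{\mathcal G}u(\mathcal G)\le8V_j^2+128\kappa^3V_a^2/t^2+4n'\Lambda_j.$$

Among the last $W$ blocks of the window, take one with the least motion, and let $j^+$ be its last iteration. By (11) and the choice of $W$,

$$
V_{j^+}^2\le\tfrac1{16}V_j^2+\tfrac1{16}V_a^2+\tfrac2t\Lambda_j,\qquad j+\tfrac12n'<j^+\le j+n'. \tag{12}
$$

*Step 3: summation.* Put $j_0=a$ and $j_{i+1}=j_i^+$ for $0\le i<J$. These $J$ windows lie in $(a,a+n]$, and each iteration belongs to at most two of them. So $\sum_{i<J}\Lambda_{j_i}\le2\Delta_a/t$. With $\Sigma=\sum_{i=1}^JV_{j_i}^2$, summing (12) gives

$$
\Sigma\le\frac{\Sigma+V_a^2}{16}+\frac{JV_a^2}{16}+\frac{64\kappa^2V_a^2}{t^2}\le\frac{\Sigma+3JV_a^2}{16}.
$$

Thus $\Sigma\le JV_a^2/5$, and $V_{j_i}\le V_a/2$ for some $i\ge1$. ∎

The proof of Theorem 3.7 uses a quantitative form of Meshulam's theorem on products of affine projections [14]. We include a proof, which follows the induction on the number of subspaces used in [1]. The orthogonal projector onto a subspace $\mathcal V$ is denoted by $\Pi_{\mathcal V}$.

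**Lemma A.1.** *For every finite family of subspaces of a Euclidean space, there is a constant $\bar c$ with the following property. Suppose that $z^k=\Pi_{\mathcal V_k}z^{k-1}+v^k$, where $\mathcal V_k$ belongs to the family, $v^k\perp\mathcal V_k$ and $\|v^k\|\le\eta$. Then $\|z^k\|\le\|z^0\|+\bar c\eta$ for all $k$.*

*Proof.* Let $\mathcal S$ be the orthogonal complement of the intersection of the family. We first show that all products of projectors that use every member have norm at most some $\alpha<1$ on $\mathcal S$.

Suppose that such a product maps a unit vector $z\in\mathcal S$ to a vector of squared norm $1-\epsilon^2$. Then each projection moves the current point by at most $\epsilon$. Let $d_i$ be the distance from $z$ to the intersection of the first $i$ distinct subspaces used, with $d_0=0$. Until the next new subspace is used, the current point stays within $2d_i$ of $z$. So $z$ is within $2d_i+\epsilon$ of that subspace. It follows that $d_{i+1}=O(d_i+\epsilon)$, with constants depending only on the family. The final distance is $1$, so $\epsilon$ is bounded away from zero.

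By linearity and nonexpansiveness we may assume $z^0=0$, and then all $z^k$ lie in $\mathcal S$. The empty family is trivial. By induction, let $\bar c'$ work for all proper subfamilies. Cut the sequence into minimal segments that use every member, possibly followed by a remainder that does not. Over such a segment, the norm changes from $\|z\|$ to at most $\alpha\|z\|+(\bar c'+1)\eta$. Hence $\bar c=\bar c'+(\bar c'+1)/(1-\alpha)$ works. ∎

**Proof of Theorem 3.7.** Every dual solution used has the form $\pi_{\mathsf P}(x,\omega)$ with $x\in\mathcal X$. So the minorants have uniformly bounded slopes, and $f^k$ increases uniformly on $\mathcal X$ to a convex function $f^\infty$. Put $\epsilon_k=\max_{\mathcal X}(f^\infty-f^{k-1})$, which tends to zero.

*The steps vanish.* Along null steps, $s_k\to0$ by Lemma 3.3(b). Put $\phi_k=f^\infty(w^k)-\min_{\mathcal X}f^\infty$. At a serious step, (7) gives

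$$\phi_k\le\phi_{k-1}-2s_k^2+\epsilon_k,\qquad\phi_k\le2s_k\operatorname{diam}\mathcal X+\epsilon_k.$$

Fix $\eta>0$. Every sufficiently late serious step either has $\phi_k\le\eta$ or decreases $\phi$ by a fixed positive amount. If there are infinitely many serious steps, it follows that $\phi_k\to0$, and then $s_k\to0$ along them. Thus $s_k\to0$ in all cases, and $\|x^{k+1}-x^k\|\le s_{k+1}+s_k\to0$.

*The errors vanish.* We claim that $h(x^k,\omega)-\ell^k(x^k,\omega)\to0$ for each $\omega$. For the dual-based algorithm, this follows from the bounded slopes, because the latest solve of $\omega$ took place at distance $o(1)$ from $x^k$.

For the partition-based algorithm, it suffices to consider a subsequence on which $x^k\to\hat x$ and the latest partition returned for $\omega$ is a fixed $\mathsf P$. This partition is optimal at $(\hat x,\omega)$ by continuity. Consider any basic partition that is optimal at $(\hat x,\omega)$. For large $k$, every bound or sign constraint that it violates at $x^k$ holds with equality at $\hat x$. A PDAS step therefore leaves its solution at $\hat x$ unchanged, and the new partition is again optimal there. Since there are finitely many partitions, for large $k$ the output of PDAS started at $\mathsf P$ is optimal at $(\hat x,\omega)$. Its dual value at $x^k$ tends to $h(\hat x,\omega)$, which proves the claim.

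Hence $e_k\le f(x^k)-f^k(x^k)+\epsilon_k\to0$. By Lemma 3.3(d) and $s_k\to0$, we get $r(w^k)\to0$.

*The limit is unique.* Let $\hat x\in\mathcal X^*$ be an accumulation point of $\{w^k\}$, and put $z^k=w^k-\hat x$. Then $Ez^k\to0$. Take any $\eta>0$ so small that the bounds inactive at $\hat x$ remain inactive within distance $\eta$.

Consider a serious step with $\|z^k\|\le\eta$. Let $\mathsf A$ index the coordinates of $w^k$ that lie at a bound, and put $\mathcal V_k=\{v:Av=0,\ Ev=0,\ v_{\mathsf A}=0\}$. Since $f^{k-1}$ depends only on $Ex$, optimality in Step 1 gives $w^k-w^{k-1}\perp\mathcal V_k$. Thus

$$z^k=\Pi_{\mathcal V_k}z^{k-1}+v^k,\qquad v^k=z^k-\Pi_{\mathcal V_k}z^k.$$

Because $Az^k=0$ and $z^k_{\mathsf A}=0$, we have $\|v^k\|\le c'\|Ez^k\|$, with one constant $c'$ for the finitely many possible subspaces.

Choose $j$ such that $\|z^j\|+\bar cc'\sup_{k>j}\|Ez^k\|\le\eta/2$ and $s_k\le\eta/2$ for all $k>j$. By induction and Lemma A.1, $\|z^k\|\le\eta/2$ for all $k\ge j$. Hence $w^k\to\hat x$, and $x^k\to\hat x$ as well. ∎

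**Proof of Proposition 4.2.** Let $x=(u,z,v_1,v_2)$ range over $[-3,3]\times[-1,1]\times[-5,5]^2$, with first-stage cost $v_1^2+v_2^2$. Put $t_1=z-u$ and $t_2=z+u$. Take two equally likely scenarios with $Q=D=I_4$, $d=0$, bounds $\pm10$, and

$$\rho(x,1)=(t_1/16,\ 0,\ v_1,\ 2),\qquad\rho(x,2)=(0,\ t_2/16,\ v_2,\ -2).$$

Then $h=\frac12\|\rho\|^2$, and $f$ is strongly convex with minimizer $0$. A stored solution with primal part $y$ gives the minorant $h(x,\omega)-\frac12\|\rho(x,\omega)-y\|^2$. So Step 3 selects the stored $y$ nearest to $\rho(x^k,\omega)$.

*The schedule.* Let $\underline h=-100$ and $w^0=(-7/4,-1,5,5)$, and take any $\gamma\in(0,1)$. The $i$th solve concerns scenario 1 for odd $i$ and scenario 2 for even $i$. The first solve occurs at $k=1$, where $x^1=(-7/4,-1,1,1)$. This step is serious, since the decrease is $52$ and $\delta^1=48$. For $i\ge2$, solve $i$ occurs at the first later candidate at which the scenario $\omega$ concerned has $t_\omega\ge1-2\cdot8^{-i}$. In all other iterations, $\Omega^k=\emptyset$.

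Let $a_i$ be the value of $t_\omega$ at solve $i$, and put $a_0=0$. Let $(\hat t_\omega,\hat v_\omega)$ be the values of $(t_\omega,v_\omega)$ at the latest solve of $\omega$. Before its first solve, scenario 2 uses the only stored solution, which gives the slopes corresponding to $(\hat t_2,\hat v_2)=(0,1)$.

We claim that every later candidate is obtained from the incumbent by

$$
u^+=u+\frac{\hat t_1-\hat t_2}{256},\qquad z^+=-1,\qquad v_\omega^+=\frac{v_\omega-\hat v_\omega}5. \tag{13}
$$

This is the solution of Step 1 when only the minorant built from the latest solves is kept. We first derive properties of (13), allowing either outcome of Step 5 in iterations with a solve. We then check that the algorithm follows it.

*The $t$-coordinates.* We have $t_1+t_2=-2$. After solve $i$, the coordinate of the next scenario increases by $(a_i-a_{i-1})/256$ per step. By induction, this increment lies in $(0,8^{-i-1}]$, and

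$$1-2\cdot8^{-i}\le a_i\le1-8^{-i}.$$

So the next solve occurs after finitely many steps, and after more than two. Moreover, $t_1,t_2\in[-3,1]$, so the bounds on $u$ are inactive. The slope in $z$ is positive, which keeps $z=-1$.

*The $v$-coordinates.* The ratio $\varrho=v_\omega/\hat v_\omega$ evolves by $\varrho\mapsto(\varrho-1)/5$. Starting in $[0,1]$, it decreases towards $-1/4$. It lies in $[-1/4,0]$ after one step and in $[-1/4,-1/5]$ after two. Thus each later solve of $\omega$ multiplies $|\hat v_\omega|$ by a number in $[1/5,1/4]$. Whether that step is serious or null, the new ratio at the incumbent is again in $[0,1]$. In particular, the value of $v_\omega^2$ at solve $j$ is at least $5^{-j}$.

*The selected solutions.* At a candidate given by (13), compare the latest solve of $\omega$ with an older solve $j$ of $\omega$, at which $v_\omega$ had the value $v'$. We have $|\hat v_\omega|\le|v'|/4$ and $|v_\omega|\le|v'|/16$. Therefore

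$$
(v_\omega-v')^2-(v_\omega-\hat v_\omega)^2\ge\tfrac34\,5^{-j}>\tfrac1{16}\,8^{-j}\ge\tfrac1{256}\big|(t_\omega-a_j)^2-(t_\omega-\hat t_\omega)^2\big|.
$$

So the latest solve is strictly nearer. Its squared distance from $\rho(x,\omega)$ is less than $2$, while every solution stored for the other scenario has squared distance at least $16$.

It follows that the minorant built from the latest solves enters the bundle at each solve, and that it is maximal in the bundle at the point (13). That point therefore also solves Step 1 for the full model. In an iteration without a solve, the model is unchanged and the step is serious. This proves (13) by induction.

Both scenarios are solved infinitely often, and every iterate has $z=-1$. Hence $r(w^k)\ge1$ for all $k$.

If empty sets $\Omega^k$ are not allowed, add a third scenario with $\rho\equiv(0,0,0,9)$ and solve it in every iteration. With equal probabilities and $Q=\frac32I_4$, the iterates are the same. ∎
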